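# A Counting Proof of the Message Bound for Local Convex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—London, Chen, Vardi and Wierman showed how to turn an online algorithm for a linearly constrained concave program into a local one with the same approximation ratio. The online algorithm must decide each variable from its own data and from earlier decisions on variables that share a constraint with it. For $m$ variables, $n$ constraints and sparsity $\sigma$, each query then costs $2^{O(\sigma^2)}\log(n+m)$ messages with high probability. We give a short, self-contained proof of this theorem under the same assumptions. Its probabilistic part is a single count of tuples of paths, followed by Markov's inequality. It needs no quantization of ranks, adaptive exposure, Chernoff bound or branching process.**

## I. Introduction

This paper gives a simpler proof of the main theorem of London, Chen, Vardi and Wierman [1]. Their algorithm, LOCO, is a *local computation algorithm* (LCA) in the sense of [2]. Asked for one coordinate of the solution to a large optimization problem, it consults a small part of the network, and its answers to different queries fit together into one solution.

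LOCO orders the variables at random and replays an online algorithm on the variables that can influence the queried one. These form the *query set*. Correctness follows by a short induction. The difficulty is to show that, in a graph with $m$ vertices and maximum degree $d$, all query sets have size $2^{O(d)}\log m$ with high probability.

The *expected* size of a query set has long had an easy bound. At most $d^\ell$ paths of length $\ell$ leave a vertex, and each is decreasing with probability at most $1/\ell!$, so the expectation is at most $e^d$. The high-probability proofs that we know of abandon this count. They cut the ranks into layers and control the growth from each layer to the next.

We show that the easy count suffices if it is applied to $k$ paths at once. Once their overlaps are trimmed, the paths use disjoint sets of ranks, so their probabilities multiply. This bounds the $k$th moment of the size, and a logarithmic $k$ gives the theorem.

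### A. Summary of Contributions

1. For independent uniform ranks on a graph of maximum degree $d$, we prove that the $k$th moment of the size of a query set is at most $(16^dk)^k$ (Lemma 3).
2. We deduce Theorem 1 of [1], with the same locality assumption on the online algorithm, the same dependence on the sparsity, and any inverse polynomial failure probability.
3. We recover the guarantee of [1] for throughput maximization with constant sparsity. A standard greedy rule keeps this deduction self-contained.

The algorithm and the theorem are due to [1]. Our contribution is the proof of the query set bound.

### B. Related literature

Nguyen and Onak [3] introduced query sets under random ranks and bounded their expected size. The count recalled above comes from that work; see also [4, Theorem 3.1]. For constant $d$, Alon, Rubinfeld, Vardi and Xie [5] proved a high-probability bound of $O(\log^{d+1}m)$. Mansour, Rubinstein, Vardi and Xie [6] improved it to $O(\log m)$ and gave the reduction that turns online algorithms into LCAs. Both proofs use layers of ranks and Galton–Watson processes.

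Reingold and Vardi [7] replaced the branching processes by an adaptive exposure argument. Vardi's note [4] condenses that argument into the simplest earlier proof we know of, and the same proof appears in the appendix of [1]. We compare it with ours in Section III-C. The LOCO framework was developed further in [8].

Our argument borrows an idea from percolation theory. The tree-graph inequalities of Aizenman and Newman [9] bound the moments of a cluster's size by joining several of its vertices with a tree made of disjoint paths. We combine that idea with the count of [3]. Basdevant and Singh [10, Remark 22] have remarked that their count of monotone paths, for a coloring process on trees, can be refined to show that higher moments are finite.

Other work changes the algorithm or the problem. Even, Medina and Ron [11] order the vertices by a deterministic coloring and use $d^{O(d^2)}\log^*m$ probes, which is better in $m$ and worse in $d$. The recent analyses [12], [13] bound the expected cost of a pruned recursion that is specific to greedy independent sets.

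## II. Sparse Concave Programs

### A. Model

Let $P$ be the problem

$$
\max_x\ f(x)\qquad\text{subject to}\qquad A^Tx\le c,\quad \underline x\le x\le\bar x,
$$

where $f$ is concave, $A\in\mathbb R^{m\times n}$, and the bounds on individual variables are optional. The *sparsity* $\sigma\ge1$ is the largest number of nonzero entries in a row or column of $A$.

The *dependency graph* $H$ has one vertex for each variable, and two variables are adjacent if they appear in a common constraint. A variable appears in at most $\sigma$ constraints, each involving at most $\sigma$ variables. Hence all degrees in $H$ are at most $d=\sigma^2$.

Paths have no repeated vertices. The length of a path is its number of edges, and it may be zero.

### B. Online algorithms

An online algorithm ALG receives the variables one at a time, each with its data. When $v$ arrives, ALG fixes an output $o(v)$, consisting of the value of that variable and any auxiliary information. It has *competitive ratio* $h(n,m)$ if, for every arrival order, it produces a feasible solution of value at least $\mathrm{OPT}/h(n,m)$.

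Following [7], we call ALG *neighborhood-dependent* if $o(v)$ is determined by the data of $v$, parameters known in advance, and the outputs of the neighbors of $v$ that arrived earlier, listed in order of arrival. This is a standing assumption of [1], made in footnote 3 there. We include it in the theorem statement.

If ALG is randomized, its value is taken in expectation. Its random bits count as part of the data, and they stay fixed across queries.

### C. Performance metrics

Each vertex of $H$ holds its own data and can send messages to its neighbors. The *message complexity* of a query is the number of messages sent to answer it. As in [1], we do not restrict their length. Relaying each message through the shared constraint would only double the count.

An LCA has *approximation ratio* $h$ if its answers to all queries form a feasible solution of expected value at least $\mathrm{OPT}/h$.

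## III. Local Convex Optimization

### A. An overview of LOCO

Every vertex $v$ draws a *rank* $r(v)$ uniformly from $[0,1]$, independently of everything else, and keeps it for all queries. The ranks are distinct with probability one, and we assume this throughout. A path is *decreasing* if the ranks decrease along it. The *query set* of $v$ is

$$
S(v)=\{u:\text{there is a decreasing path from }v\text{ to }u\}.
$$

LOCO finds $S(v)$ and runs ALG on it in order of increasing rank. We write the two steps as one recursion. A query for $v$ is answered by calling Eval$(v)$.

**Algorithm 1: LOCO [1], in recursive form**

```
Eval(u):
1. If o(u) was already computed during this query, return it.
2. Ask each neighbor of u for its rank.
3. For each neighbor w with r(w) < r(u), one at a time,
   obtain o(w) by calling Eval(w).
4. Compute o(u) by the rule of ALG, store it, and return it.
```

### B. Analysis of LOCO

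The following is Theorem 1 of [1], with explicit constants.

**Theorem 1.** *Suppose that $P$ has $m$ variables, $n$ constraints and sparsity $\sigma$, and that ALG is a neighborhood-dependent online algorithm for $P$ with competitive ratio $h(n,m)$. Then LOCO is an LCA for $P$ with approximation ratio $h(n,m)$. For every constant $\gamma>0$, with probability at least $1-(n+m)^{-\gamma}$, no query uses more than*

$$
8\sigma^2\,16^{\sigma^2}\big\lceil(\gamma+1)\log_2(n+m)\big\rceil=2^{O(\sigma^2)}\log(n+m)
$$

*messages.*

In *throughput maximization*, $f(x)=\sum_i x_i$, the entries of $A$ are $0$ or $1$, and the bounds are finite with $\underline x\ge0$. Section IV derives the following consequence.

**Theorem 2.** *For feasible throughput maximization problems of constant sparsity $\sigma$, LOCO with the greedy online rule has approximation ratio $\sigma+1$, and hence $O(\log n)$. For every constant $\gamma>0$, with probability at least $1-(n+m)^{-\gamma}$, every query uses $O(\log(n+m))$ messages.*

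The main step toward Theorem 1 is the next lemma.

**Lemma 3.** *Give independent uniform ranks to the vertices of a finite graph with degrees at most $d$. For every vertex $v$ and every integer $k\ge1$,*

$$
\mathbb E\big[|S(v)|^k\big]\le(16^dk)^k .
$$

*Proof.* Call a sequence of paths $(P_1,\dots,P_k)$ a *branching* if each $P_i$ has its first vertex, and no other vertex, in

$$
U_i=\{v\}\cup P_1\cup\dots\cup P_{i-1}.
$$

This notion does not involve the ranks. The vertices of $P_i$ after the first are its *new* vertices. A branching is *good* if, for every $i$, the ranks of the new vertices of $P_i$ decrease along $P_i$.

Let $(u_1,\dots,u_k)\in S(v)^k$. For $i=1,\dots,k$ in turn, take a decreasing path from $v$ to $u_i$, and let $P_i$ be the part of it from its last vertex in $U_i$ onward. This gives a good branching whose paths end at $u_1,\dots,u_k$. Different tuples give different branchings, so there are at least $|S(v)|^k$ good branchings.

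Now fix the lengths $\ell_1,\dots,\ell_k\ge0$ of the paths, and let $L$ be their sum. Given the earlier paths, the number of choices for the first vertex of $P_i$ is

$$
|U_i|\le 1+L\le k(1+L/k)\le ke^{L/k}, \tag{1}
$$

and there are at most $d^{\ell_i}$ ways to continue. So at most $k^k(ed)^L$ branchings have these lengths. In each of them, the sets of new vertices are disjoint and have sizes $\ell_1,\dots,\ell_k$. Each is therefore good with probability $\prod_i1/\ell_i!$. Summing over the lengths,

$$
\mathbb E\big[|S(v)|^k\big]\le k^k\sum_{\ell_1,\dots,\ell_k\ge0}\ \prod_{i=1}^k\frac{(ed)^{\ell_i}}{\ell_i!}=\big(ke^{ed}\big)^k .
$$

Since $e^e<16$, the lemma follows. $\square$

It remains to check the simulation. This is the usual induction, as in [1, Claim 4].

**Claim 4.** *Let ALG be neighborhood-dependent. Then Eval$(v)$ returns the output that ALG gives to $v$ when all variables arrive in order of increasing rank. It sends at most $4d\,|S(v)|$ messages.*

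*Proof.* Ranks decrease along nested calls. So the recursion ends, calls are made only at vertices of $S(v)$, and no vertex is called while an earlier call to it is unfinished. Lines 2–4 therefore run at most once for each vertex of $S(v)$. Each run costs at most two requests and two replies per neighbor.

By induction along the arrival order, line 3 obtains the outputs that ALG gives to the earlier neighbors of $u$. By neighborhood dependence, line 4 then computes the output that ALG gives to $u$. $\square$

*Proof of Theorem 1.* By Claim 4, the answers to all queries agree with one run of ALG on $P$. They are therefore feasible and achieve the ratio $h(n,m)$.

Let $k=\lceil(\gamma+1)\log_2(n+m)\rceil$. A union bound, Markov's inequality and Lemma 3 give

$$
\Pr\Big[\max_v|S(v)|\ge2\cdot16^dk\Big]\le\sum_v\frac{\mathbb E\big[|S(v)|^k\big]}{(2\cdot16^dk)^k}\le m2^{-k}\le(n+m)^{-\gamma}.
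$$

Outside this event, Claim 4 bounds the cost of every query by $8d\,16^dk$ messages, where $d=\sigma^2$. $\square$

Two variants in [1] are covered as well. First, the prose description of LOCO there puts all neighbors of $v$ into the query set, whatever their ranks. This amounts to setting $r(v)=1$. Lemma 3 still holds, because $v$ is never a new vertex.

Second, in covering problems it is the constraints that arrive online. The same proof then applies to the graph in which constraints are adjacent when they share a variable. A variable is read from the outputs of the at most $\sigma$ constraints that contain it, and the extra factor $\sigma$ is absorbed in $2^{O(\sigma^2)}$.

### C. Contrasting the two proofs

The proof of the query set bound in [1], [4] has five steps:

1. Quantize the ranks into $4(d+1)$ layers.
2. Enlarge the query set by its boundary, and generate the enlarged set by an adaptive exposure procedure.
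3. Apply a Chernoff bound at every sufficiently late time of that procedure.
4. Deduce that a large query set is unlikely to double within one layer.
5. Induct over the layers.

The exposure argument is needed there because the ranks inside a query set are dependent. The proof of Lemma 3 never examines the ranks of a randomly chosen set. The only probability it computes is that fixed disjoint lists of vertices are each in decreasing order.

The constants also improve. For $m\ge2$, Lemma 3 of [1] bounds all query sets by $960(d+1)16^d\ln m$ with probability at least $1-m^{-2}$. Taking $k=\lceil3\log_2m\rceil\le4\log_2m$ above gives the bound $12\cdot16^d\ln m$ with the same probability.

Changing one line gives more. For $d\ge1$, replace (1) by $1+L\le dk\,e^{L/(dk)}$. Since $e^{1/d}\le1+2/d$, the same sum yields

$$
\mathbb E\big[|S(v)|^k\big]\le\big(dk\exp(de^{1/d})\big)^k\le\big(d\,e^{d+2}k\big)^k .
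$$

The base $e$ in this moment bound cannot be lowered. For $d\ge2$, let $v$ be the root of a complete $(d-1)$-ary tree. As the depth grows, $\mathbb E|S(v)|$ tends to

$$
\sum_{\ell\ge0}\frac{(d-1)^\ell}{(\ell+1)!}=\frac{e^{d-1}-1}{d-1}.
$$

The layered method has other uses. In [7] it handles some random graphs of unbounded degree, as well as ranks generated from a seed of logarithmic length. These extensions are not part of Theorem 1, and we do not reprove them.

## IV. Case Study

In throughput maximization, the variables are the rates of sources and the constraints are the capacities of links. London et al. obtain their $O(\log n)$ ratio by applying Theorem 1 to the packing algorithm of Buchbinder and Naor [14]. That deduction is unaffected by the change of proof. When $\sigma$ is constant, the folklore greedy argument is enough, and we include it for completeness.

Write $x=\underline x+z$, $b=\bar x-\underline x$ and $c'=c-A^T\underline x$. The constraints become $A^Tz\le c'$ and $0\le z\le b$, and feasibility gives $b,c'\ge0$. The *greedy rule* starts from $z=0$. When source $i$ arrives, it raises $z_i$ as far as these constraints allow.

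This rule is neighborhood-dependent once the relevant entries of $c'$ are counted among the data of each source. A source can compute them without extra messages if its neighbors report their minimum rates along with their ranks.

**Lemma 5.** *On feasible throughput maximization problems of sparsity $\sigma$, the greedy rule has competitive ratio $\sigma+1$.*

*Proof.* Let $z$ be the greedy solution, $z^*$ an optimal one, and $F$ the set of links that $z$ fills. Each source $i$ either has $z_i=b_i\ge z_i^*$ or uses a link in $F$. Since each source uses at most $\sigma$ links,

$$
\sum_iz_i^*\le\sum_iz_i+\sum_{j\in F}c'_j=\sum_iz_i+\sum_{j\in F}\sum_iA_{ij}z_i\le(\sigma+1)\sum_iz_i .
$$

Adding $\sum_i\underline x_i\ge0$ to both objective values preserves the ratio. $\square$

*Proof of Theorem 2.* Apply Theorem 1 to the greedy rule, using Lemma 5. $\square$

## V. Concluding Remarks

The message bound for LOCO follows from the count that gives the expected size of a query set, applied to logarithmically many paths at once. Lemma 3 concerns only a graph and its ranks. It can therefore replace the layered argument in any simulation of a neighborhood-dependent online algorithm that uses independent uniform ranks on a graph of bounded degree.
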